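# Sharp limits on error control for iterated conditional false discovery rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional false discovery rate (cFDR) combines a p-value with a covariate. Liley and Wallace (2021) convert it into a 'v-value', which is a valid p-value when the tested observation is held out, and propose repeating the conversion to use several covariates. We determine how much error control survives this repetition. We assume that hypotheses are independent, and that under the null the p-value and its $K$ covariates are independent and known to be uniform. An iterated v-value is then stochastically no smaller than a product of $K$ independent uniform variables. For leave-one-out v-values, this is the exact worst case with the unadjusted estimator, and is asymptotically exact in the lower tail with the adjusted estimator. The p-value property is therefore lost at the second covariate. We also construct two-groups models, depending on the number of hypotheses and with an arbitrarily small fraction of associations, in which Bonferroni correction fails. At nominal level 0.05, the limiting family-wise error rate exceeds 0.17 with two covariates and is arbitrarily close to 1 with enough covariates. This holds for both estimators, and also when observations are held out in a fixed number of equal blocks.

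**KEYWORDS**
conditional false discovery rate, cross-fitting, family-wise error rate, Fisher's method, multiple covariates

## 1 | INTRODUCTION

An association study can often draw on many earlier studies of related traits. Each supplies a covariate for every hypothesis, and it is convenient to incorporate these one at a time. This requires an operation which takes p-values and a covariate and returns something that can again be treated as a set of p-values.

The conditional false discovery rate (cFDR; Andreassen et al., 2013) ranks hypotheses using the joint empirical distribution of p-values and covariates. Liley and Wallace (2021) turn this ranking into *v-values*. They prove that a v-value is a valid p-value if the points defining the ranking are independent of the point being tested, and arrange this by leaving out that point or its block. They then propose using v-values as the input for the next covariate, and support the proposal by a simulation with 500 covariates and a Bonferroni threshold. Iteration is also used in later versions of the cFDR (Hutchinson et al., 2021).

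The theorem of Liley and Wallace covers only the first step. Observation $i$ is left out when its own v-value is computed, but it helps to determine the v-values of other observations. At the second step those v-values define the ranking used for $i$. Since one observation has little influence on the others, this feedback might be expected to be harmless.

Our main result is that, at worst, the feedback is as harmful as multiplying $K$ independent p-values together without correction, and no more so. This is exact for independent hypotheses, leave-one-out v-values and the unadjusted cFDR estimator (Theorems 3.1 and 3.2). We also show that (a) in this setting, Fisher's combination function is the smallest monotone recalibration that is always valid; (b) in the same setting, the false discovery rate (FDR) can tend to 1 as $K$ grows; and (c) for either estimator, the family-wise error rate (FWER) can approach 1 even when the data are independent and identically distributed (IID) and nearly all hypotheses are null (Theorem 4.1). The alternatives in these examples are built for the purpose, and the null distribution of the covariates is taken as known.

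We first outline the mechanism and review the procedure. We then give the worst-case null distribution, treat the IID model, and compare our results with earlier work. The constructions are in the Appendix.

### 1.1 | Motivating example

Suppose the ranking at some step begins with the rectangles $[0,x]\times[0,q]$, in increasing order of $q$. A null hypothesis with current value at most $x$ and uniform covariate $Q$ receives the v-value $xQ$. If $x$ is fixed in advance this is legitimate: a uniform p-value falls below $x$ with probability $x$, and $xQ\le t$ then has probability $t/x$.

Now suppose that $x$ always lies just above the current value of that null hypothesis. Each step multiplies the value by a fresh uniform variable, and the factor $x$ is never paid again. No individual step appears faulty, since each v-value is the correct area of a region drawn without the tested point. We show that the cFDR can produce such tracking from independent data.

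## 2 | REVIEW OF ITERATED cFDR

### 2.1 | Definitions

For a finite multiset $X\subset[0,1]^2$, which we call the *training set*, let

$$M(p,q)=|\{(p',q')\in X:p'\le p,\ q'\le q\}|,\qquad N(q)=M(1,q),\qquad B(q)=N(q)-M(\tfrac12,q).$$

With the test point $(p,q)$ added to $X$, the *unadjusted* and *adjusted* estimators are respectively

$$C_X(p,q)=p\,\frac{N(q)+1}{M(p,q)+1},\qquad 
C_X(p,q)=\frac{p}{M(p,q)+1}\cdot\frac{\max(1,B(q)+1_{p>1/2})}{\max(1,B(1)+1_{p>1/2})}. \tag{1}$$

These are Equations (6) and (8) of Liley and Wallace (2021), reading the misprinted 'min' in their Equation (7) as 'max'. Set

$$T_X(p,q)=\inf_{p\le p'\le1}C_X(p',q),\qquad L_X(c)=\{T_X\le c\},\qquad v_X(p,q)=\text{area of }L_X(T_X(p,q)). \tag{2}$$

We call $T_X(p,q)$ the *level* of the point and $L_X(c)$ an *L-region*. The infimum is attained for the unadjusted estimator, and for the adjusted estimator when $B(q)\ge1$. Since $T_X$ is non-decreasing in $p$, the *section* of an L-region at each $q$ is an interval starting at 0. Multiplying $C_X$ by a positive constant leaves $v_X$ unchanged.

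Using area in (2) means that null covariates are known to be uniform. Any known continuous null distribution with full support reduces to this case, since only the order of the covariates enters (1). Theorem 3.1 of Liley and Wallace (2021) states that for fixed $X$ and independent uniform $P,Q$,

$$Pr(v_X(P,Q)\le t)\le t. \tag{3}$$

### 2.2 | Iteration

Hypothesis $i\in\{1,\dots,n\}$ has data $(P_i,Q_i^1,\dots,Q_i^K)$. Its *value* is initially $v_i^0=P_i$, and step $s$ replaces it by

$$v_i^s=v_{X_i^s}(v_i^{s-1},Q_i^s),\qquad X_i^s=\{(v_j^{s-1},Q_j^s):j\ne i\}. \tag{4}$$

This is the *leave-one-out* procedure. In the *block-out* procedure the indices are partitioned in advance, and $X_i^s$ omits the whole block containing $i$.

In an *independent model*, the data vectors are independent across hypotheses, and the vector of each null hypothesis is uniform on $[0,1]^{K+1}$. Non-null vectors may have any distributions. In a *two-groups model*, in addition, each hypothesis is independently null with probability $\pi_0$, and all non-null vectors have the same distribution. For $K=1$ this is the IID model of Liley and Wallace, with uniform null covariates.

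## 3 | NULL DISTRIBUTION OF ITERATED v-VALUES

Let $U_1,U_2,\dots$ be independent $U(0,1)$ variables and write

$$\Pi_K(t)=Pr(U_1\cdots U_K\le t)=t\sum_{j=0}^{K-1}\frac{\log^j(1/t)}{j!}\qquad(0<t\le1).$$

This is the function used to combine independent p-values by the method of Fisher (1932). The upper bound has a short proof.

**Theorem 3.1.** *In any independent model, with either estimator and with leave-one-out or block-out, every null hypothesis $i$ satisfies*
$$Pr(v_i^K\le t)\le\Pi_K(t)\qquad(0<t\le1).$$

*Proof.* The case $K=1$ is (3). For $s\ge2$, condition on all data other than $Q_i^s$. This fixes $x=v_i^{s-1}$ and $X=X_i^s$. The L-region defining $v_i^s$ contains

$$[0,x]\times\{q:T_X(x,q)\le T_X(x,Q_i^s)\}.$$

Let $W$ be the measure of the second factor. It is the distribution function of $T_X(x,Q_i^s)$ evaluated at that variable, so its conditional law satisfies $Pr(W\le u)\le u$. Since $v_i^s\ge xW$, we have $Pr(v_i^s\le t)\le Pr(v_i^{s-1}U_s\le t)$, with $U_s$ independent of the data. Induction completes the proof. □

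### 3.1 | The bound cannot be improved

**Theorem 3.2.** *Fix $K\ge1$ and use leave-one-out. Let $S_K(t)$ be the supremum of $Pr(v_i^K\le t)$ over all $n$, all independent models and all null hypotheses $i$.*

1. *For the unadjusted estimator, $S_K(t)=\Pi_K(t)$ for all $t\in(0,1]$.*
2. *For the adjusted estimator, $\frac12\Pi_K(2t)\le S_K(t)\le\Pi_K(t)$ for $t\in(0,\frac12]$. In particular, $S_K(t)/\Pi_K(t)\to1$ as $t\to0$.*

The proof is in Appendix A.1. It uses one null hypothesis and a cluster of non-null hypotheses with deterministic data. The counts are balanced so that the null point decides which sections belong to the L-region of the cluster. The cluster then follows the null value downwards, staying above it at every step.

At the threshold $t=5\times10^{-8}$, the ratio $\Pi_K(t)/t$ is about 18 for two covariates and 159 for three.

**Corollary 3.3.** *Use leave-one-out and the unadjusted estimator. For a non-decreasing $H:[0,1]\to[0,1]$, the quantity $H(v_i^K)$ is a valid p-value in every independent model if and only if $H\ge\Pi_K$ on $(0,1]$.*

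*Proof.* Sufficiency follows from Theorem 3.1, since $\Pi_K$ is continuous and strictly increasing. If $H(t)<\Pi_K(t)$, Theorem 3.2 gives a model with $Pr(H(v_i^K)\le H(t))\ge Pr(v_i^K\le t)>H(t)$. □

### 3.2 | The FDR can tend to one

Further covariates can return the cluster to 1 and leave the null hypothesis behind. We prove the following in Appendix A.2.

**Corollary 3.4.** *Use leave-one-out and the unadjusted estimator. There are independent models with $K$ covariates, $n=\lceil e^{\sqrt K}\rceil$ hypotheses and one null hypothesis in which, with probability tending to 1 as $K\to\infty$, the null v-value is at most $e^{-K/2}$ and every other v-value equals 1. Hence the procedure of Benjamini and Hochberg (1995), applied to these v-values at any fixed level in $(0,1)$, has FDR tending to 1.*

## 4 | ERROR RATES IN THE TWO-GROUPS MODEL

The examples of Section 3 depend on exact counts, and almost all their hypotheses are non-null. In an IID sample, counts fluctuate by far more than one observation, which might be thought to hide the influence of a single null point. The next result shows that it need not.

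**Theorem 4.1.** *Fix $K\ge2$ and $\alpha,\varepsilon\in(0,1)$. There are two-groups models, one for each large $n$, with $\pi_0\ge1-\varepsilon$, for which*

$$\liminf_{n\to\infty}Pr\left(v_i^K\le\frac\alpha n\text{ for some null }i\right)\ \ge\ Pr\left(E\,U_1\cdots U_{\lfloor K/2\rfloor}\le\alpha\right)-\varepsilon, \tag{5}$$

*where $E$ is an independent standard exponential variable. This holds for either estimator, both for leave-one-out and for block-out with any fixed number $d\ge2$ of blocks whose sizes differ by at most one.*

The left side of (5) is the limiting FWER of the Bonferroni procedure. The bound also applies to the Šidák procedure, whose threshold is larger. For $K=2$ the probability on the right is

$$1-e^{-\alpha}+\alpha\int_\alpha^\infty\frac{e^{-u}}u\,du,$$

which is asymptotic to $\alpha\log(1/\alpha)$ as $\alpha\to0$. For fixed $\alpha$, the probability in (5) tends to 1 as $K$ grows (Table 1).

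**TABLE 1** The probability on the right of (5) at $\alpha=0.05$, to two decimal places

| Number of covariates $K$ | 2 | 4 | 6 | 10 |
|---|---|---|---|---|
| Probability | 0.17 | 0.36 | 0.56 | 0.85 |

The proof, in Appendices A.3–A.5, uses steps in pairs. In the first step of a pair, a small class of non-null 'recorders' receives nearly evenly spaced values. Sampling noise in the L-regions rescales these values by a common factor. The smallest null value, however, displaces essentially only the recorders above it. In the second step the common factor cancels from the ranking, and the displacement produces the rectangles of Section 1.1.

## 5 | RELATION TO OTHER WORK

### 5.1 | Leakage through held-out predictions

It is known that held-out predictions can carry information into a later analysis. Höfling and Tibshirani (2008) show that the usual test of a pre-validated predictor can have the wrong level. Prokhorenkova et al. (2018) describe leakage from leave-one-out target statistics and from iterated out-of-bag residuals, and compute a bias of order $1/n$ in a two-step boosting example. The feedback in (4) is of the same kind. What we add is its exact worst-case effect on type-1 error for the cFDR, and the fact that the effect can persist as $n\to\infty$.

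### 5.2 | Dependence between valid p-values

Ignatiadis and Huber (2021) prove that one round of cross-weighting preserves Bonferroni control, and give a counterexample for the Benjamini–Hochberg procedure. Su (2018) shows that non-null p-values chosen as functions of the null p-values can raise the FDR to about $\alpha\log(1/\alpha)$. The idea that tracking the smallest null p-value yields a logarithmic factor appears there.

Those failures concern the joint behaviour of the tests, and Bonferroni correction remains valid. Here the marginal distributions fail, so corrections for arbitrary dependence carry no guarantee. The tracking is also generated by the procedure itself.

### 5.3 | Holding out the whole iteration

Corollary 3.3 concerns recalibration of the output of (4). One can instead change (4), following the usual principle of nested cross-validation. For each block, run the entire iteration on the other blocks alone, and apply the resulting $K$ maps in turn to the held-out block. In an independent model these maps are independent of that block. Since $v_X$ is non-decreasing in $p$, repeated use of (3) shows that the outputs are valid p-values without any correction.

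## 6 | DISCUSSION

The guarantee of Liley and Wallace for one covariate does not extend to their iterated procedure. For leave-one-out v-values in independent models, the best possible replacement is $\Pi_K$: exactly for the unadjusted estimator, and asymptotically in the tail for the adjusted one. Small influence of individual observations does not prevent the failure. In Theorem 4.1, the null point changes the values of the recorders by a relative amount tending to zero.

These are worst-case results, and they do not contradict the simulations of Liley and Wallace. Our alternatives are artificial, their covariates have atoms, and the limit in (5) is approached only for extremely large $n$. The examples show that a validity theorem for (4) must restrict the alternative. They do not cover the kernel estimator of Hutchinson et al. (2021), or estimation of the null covariate distribution.

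Two questions remain for the two-groups model. Our construction gains one uniform factor for every two covariates, and we do not know whether one per covariate is possible. We also do not know whether the FDR can approach 1 when $\pi_0$ is close to 1.

## APPENDIX

A training point with covariate 1 enters no count at $q<1$. For the adjusted estimator it can affect the total $B(1)$. We use this position to set points aside.

### A.1 | A cluster which follows a null hypothesis

We prove the lower bounds in Theorem 3.2. Fix an integer $h\ge10$, and put $\ell=1/(h+2)$ and $n_1=(K+1)^2h^2$. Take any $n\ge2n_1$. Define

- $x_0=1-2/h$ and $\phi(r)=1+1/r$ for the unadjusted estimator;
- $x_0=1/2$ and $\phi(r)=1/r$ for the adjusted estimator.

There is one null hypothesis. A *cluster* of $(K+1)h^2-K-2$ non-null hypotheses has p-value $x_0$. All the others have p-value 1 and form a *reserve*.

**Covariates.** Divide $[0,1)$ into cells $I_j=[j\ell,(j+1)\ell)$ for $0\le j<h$, and $I_h=[h\ell,1)$. At step $s$ put $a=K-s+1$ and

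$$b_j=ah+j,\qquad m_j=hb_j-\begin{cases}a&j=0,\\a+1&0<j<h,\\a+2&j=h.\end{cases}$$

Both sequences increase. Place cluster points and unused reserve points at the left endpoints of the cells, so that $m_j$ cluster points and $b_j$ reserve points have covariate at most $j\ell$. Give all other non-null points covariate 1.

The $m_0$ cluster points with covariate 0 form the cluster for the next step. This is enough, since the next step needs $ah^2-a-1=m_0-1$ of them. All these choices are deterministic, and at most $n_1$ points are ever given a covariate below 1.

Put $r_*=h-1/h$ and $r_j=(m_j+1)/b_j$. For $0<j<h$ we have $r_j=h-a/(ah+j)$. Direct comparison gives

$$\frac{m_0}{b_0}=r_*=r_h<r_1<\dots<r_{h-1}<r_0\le h,\qquad \frac{m_j}{b_j}<r_*\quad(j\ge1). \tag{A.1}$$

Call the state *good* if the cluster has a common value $x\in(0,x_0]$, the null value is at most $x$, and all unused reserve points have value 1.

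**Lemma A.1.** *If the state is good and the null covariate $q_0$ lies in $[2\ell,1-2\ell)$, then the next state is good, and the new cluster value is at most $x(1-q_0+2\ell)$.*

*Proof.* Consider the training set of the null point, or of a cluster point with covariate 0. Multiply the adjusted estimator by $B(1)$. At $q<1$, let $b$ be the number of training points with value 1 and covariate at most $q$, and set

$$r=r(q)=(M(x,q)+1)/b.$$

Then $r\le h$ and $rb\ge m_0\ge h^2-1$. From (1):

- $C(x,q)=x\phi(r)$, and $C(p,q)\ge p\phi(r)$ for $x\le p<1$. For the adjusted estimator with $p>1/2$, this uses $(b+1)/(B(1)+1)\ge b/B(1)$.
- $C(p,q)\ge p\phi(r)rb/2$ for $p<x$, because only the null point can be counted in $M(p,q)$.
- $C(1,q)$ equals 1 for the unadjusted estimator, and is at least $1/(1+h)$ for the adjusted one. In both cases it exceeds $x\phi(r_*)$.

Take the L-region at level $x\phi(r')$, where $r'\in[r_*,h]$. If $r(q)\ge r'$, its section has length between $x$ and $xh/r_*=x(1+1/(h^2-1))$. If $r(q)<r'$, the length is at most $2x/(h^2-1)$. Write $\mu$ for the measure of $\{q:r(q)\ge r'\}$. Since $2/(h^2-1)\le\ell$,

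$$x\mu\le\text{area}\le x(\mu+\ell). \tag{A.2}$$

Let $q_0\in I_j$, so that $2\le j<h$. For the null point, $r(q)=r_i$ on $I_i$, and its level is at most $x\phi(r_j)$. By (A.1), $r(q)\ge r_j$ exactly on $I_0\cup I_j\cup\dots\cup I_{h-1}$. By (A.2), its new value is at most

$$x(h-j+2)\ell=x(1-j\ell).$$

For a cluster point with covariate 0, $r(q)=(m_i+1_{q\ge q_0})/b_i$ on $I_i$, and its level equals $x\phi(r_*)$. By (A.1), $r(q)\ge r_*$ exactly on $I_0\cup[q_0,1)$. The new cluster value $x'$ therefore satisfies

$$x(1-j\ell)\le x(1-q_0+\ell)\le x'\le x(1-q_0+2\ell)\le x.$$

Finally, consider an unused reserve point, which sits at $(1,1)$. For the unadjusted estimator $C(1,q)=1$ for all $q$, so its value stays 1. For the adjusted estimator as written in (1), its level is $1/n$. Also $B(1)+1\ge n/2$, and $(B(q)+1)/(N(q)+1)\le1/2$ for $q<1$. Hence $C(1,q)\le1/n$ for all $q$, and again its value stays 1. □

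Let $Q^s$ be the null covariate at step $s$. Set $W_s=1-Q^s+2\ell$ if $Q^s\ge2\ell$, and $W_s=2\ell-Q^s$ otherwise. The $W_s$ are independent and uniform, and the condition of Lemma A.1 is $W_s>4\ell$.

The initial state is good with probability $x_0$, independently of the $W_s$. If it is good and every $W_s>4\ell$, the final null value satisfies

$$v^K\le x_0W_1\cdots W_K. \tag{A.3}$$

Thus $Pr(v^K\le t)\ge x_0\{\Pi_K(\min(1,t/x_0))-4K\ell\}$. Letting $h\to\infty$ and using Theorem 3.1 proves Theorem 3.2. □

### A.2 | Releasing the cluster

We prove Corollary 3.4. Run the construction above for $K'=K-\lceil K^{2/3}\rceil$ steps, with $h=K^2$ and $n=\lceil e^{\sqrt K}\rceil$. Then $n_1=O(K^6)$. By (A.3) and the law of large numbers, the null value is at most $e^{-K/2}$ with probability tending to 1.

For the unadjusted estimator, values equal to 1 never change, so at most $n_1$ values are below 1. The level $c$ of a point is at least its value, and each section of its L-region at $q<1$ has length at least $c/(n_1+1)$. So after $K'$ steps every non-null value is at least $x_0(n_1+1)^{-K}$.

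In the remaining steps give all non-null points covariate 1. The training set of the null point has $C(p,q)=p$ for $q<1$, so the null value does not change.

A non-null point with value $x$ has level $c\ge\min\{1,xn/(n_1+1)\}$. If $c=1$, its new value is 1. Otherwise its new value is at least $c/2$, since $C(p,q)\le2p$ for $q<1$. Each step therefore sends it to 1 or multiplies it by at least $n/(2n_1+2)$. All non-null values reach 1 within $O(\sqrt K\log K)$ steps, which is fewer than $K^{2/3}$ for large $K$. □

### A.3 | A two-groups model

We now prove Theorem 4.1, treating leave-one-out until the end of Appendix A.5. Fix a small $\delta<1/(2K+2)$ and put

$$\theta=\frac{\delta}{1-K\delta},\qquad F(p)=p+\theta p(1-p),\qquad G_s(q)=\delta+(1-s\delta)q,$$

$$k=e^{\sqrt{\log n}},\qquad J=k^8,\qquad\gamma=k^{-1/4},\qquad\gamma'=k^{-25/24},\qquad q_-=n^{-2}.$$

Thus $k$ grows faster than every power of $\log n$ and more slowly than every positive power of $n$. Let $H_{s,\gamma}$ be the distribution on $[q_-,1]$ whose distribution function there is proportional to $G_s(q)(1-\gamma q)$. This function is increasing for large $n$.

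Each hypothesis independently draws a type from Table A.1. There is a ballast type for every step $s$, and a zero, marker and recorder type for every odd $s$. Given the type, all coordinates are independent. Only the first type is null, so $\pi_0\to1-(K+1)\delta$. Instructions for step $K+1$ are ignored.

**TABLE A.1** Types of hypothesis ($U$ is uniform)

| Type | Probability | $P$ | Covariates |
|---|---|---|---|
| Null | remainder | uniform | uniform |
| Weak | $\delta$ | density $2(1-p)$ | uniform |
| Ballast $s$ | $\delta$ | distribution $F$ | uniform before $s$; $q_-$ at $s$; then 1 |
| Zero $s$ | $kG_s(1)(1-\gamma)/n$ | 0 | $H_{s,\gamma}$ at $s$; otherwise 1 |
| Marker $s$ | $J/n$ | $3/4$ | uniform before $s$; 0 at $s$; then 1 |
| Recorder $s$ | $J/n$ | $U^2(\log n)/k$ | uniform before $s$; 0 at $s$; $H_{s+1,\gamma'}$ at $s+1$; then 1 |

Zeros keep the value 0 throughout. Any other point is *ordinary through step $s$* if its first $s$ covariates are uniformly distributed. A quantity is *negligible* if it is $O(n^{-\xi})$ for some fixed $\xi>0$. The strip $q<q_-$ contributes at most $n^{-2}$ to any v-value.

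All estimates below hold uniformly, on an event of probability tending to 1. We use Chernoff bounds and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality (Massart, 1990): the empirical distribution function of $j$ IID variables has uniform error exceeding $u$ with probability at most $2e^{-2ju^2}$. We may assume that no uniform covariate is below $q_-$, that every recorder has $U\ge J^{-2}$, and that for each odd $s$:

- the number of markers is $J+O(k^4\log n)$;
- the number of recorders with $U\le u$ is $J\min(u,1)+O(k^4\log n)$;
- the number $Z(q)$ of zeros with $Q^s\le q$ is $kG_s(q)(1-\gamma q)(1+O(k^{-1/3}))$ for $q\in[q_-,1)$.

From now on we multiply the adjusted estimator by $B(1)/(1-F(1/2))$.

**Lemma A.2.** *At each step $s$, for every training set, every $p$ and every $q\in[q_-,1)$,*

$$C(p,q)=\frac{np\,G_s(q)}{M(p,q)+1}\,(1+\text{negligible}). \tag{A.4}$$

*For every point ordinary through step $s$, the difference $v_i^s-P_i$ is negligible.*

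*Proof.* We use induction on $s$. Apart from $n^{o(1)}$ zeros, markers and recorders, the points with $Q^s<1$ are ordinary through step $s-1$. Their current values thus differ negligibly from their p-values.

Nulls and weak points together have p-value distribution $F$, up to a negligible error, as does each ballast type. Chernoff bounds on a grid and the Lipschitz continuity of $F$ give

$$M(p,q)/n=F(p)G_s(q)+O(n^{-2\xi})$$

for some $\xi\in(0,1/4)$. Taking $p=1$ and $p=1/2$ determines $N(q)$ and $B(q)$, and proves (A.4).

For $p\ge n^{-\xi}$ it follows that $C(p,q)=g(p)+O(n^{-\xi})$, where $g(p)=p/F(p)$ has derivative at least $\theta/4$. The same formula then holds for $T(p,q)$. So for an ordinary point with value $x\ge n^{-\xi}$, all sections of its L-region at $q\in[q_-,1)$ have length $x+O(n^{-\xi})$. If $x<n^{-\xi}$, monotonicity of $T$ gives length $O(n^{-\xi})$. In both cases the value changes negligibly. □

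We call $n$ times a value its *scaled value*.

**Lemma A.3.** *Let $\Lambda=2(\log n)^{K+1}$. For $0\le s\le K$ and all $y\ge0$, at most $\Lambda(1+y)$ points ordinary through step $s$ have scaled value at most $y$ after that step.*

*Proof.* A null, weak or ballast point has p-value density at most 2. If it is ordinary through step $s$, the law of its data up to that step is therefore at most twice the null law. By Theorem 3.1, for $1\le y\le n$ the expected number of these points with scaled value at most $y$ is at most

$$2n\Pi_K(y/n)\le2Ky(\log n)^{K-1}.$$

Apply Markov's inequality with threshold $\frac12y(\log n)^{K+1}$ at $y=1,2,4,\dots$. The total failure probability is $O(1/\log n)$, and monotonicity covers other $y$.

By Lemma A.2, ordinary markers and recorders have scaled values above $\sqrt n$. There are fewer than $\sqrt n$ of them, so they add at most $y$ to the count. □

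### A.4 | Two steps multiply the smallest value by a uniform variable

**Lemma A.4.** *Fix $\eta\in(0,1/2)$, a compact interval $\mathcal Y\subset(0,\infty)$ and an odd $s$. Suppose that before step $s$ a null point has scaled value $y\in\mathcal Y$, and that every other point ordinary through step $s-1$ has scaled value at least $(1+\eta)y$. Suppose its covariates $q_0,q_1$ at steps $s,s+1$ lie in $[\eta,1-\eta]$.*

*Then its scaled value is $y+o(1)$ after step $s$ and $yq_1+o(1)$ after step $s+1$. Every other point ordinary through step $s+1$ then has scaled value at least $y-o(1)$. If $s=K$, only the statements about step $s$ apply.*

*Proof.* Implied constants may depend on $K,\delta,\eta$ and $\mathcal Y$.

**(i) Levels of the recorders.** At step $s$, the points with covariate 0 are the markers and recorders of that step. Hence

$$C(p,0)=\frac{\beta Jp}{M(p,0)+1}(1+O(k^{-2})),$$

where $\beta=2$ for the unadjusted estimator and $\beta=1/(1-F(1/2))$ for the adjusted one. Put $\lambda=\beta\log n$.

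If $p=u^2(\log n)/k\le1/2$ and $u\ge1/(2k)$, Lemma A.2 gives $M(p,0)+1=J\min(u,1)(1+O(k^{-2}))$. So $C(p,0)=(\lambda/k)\max(u,u^2)(1+O(k^{-2}))$. For $p>1/2$, $C(p,0)$ is bounded away from 0. A recorder with $U\ge1/k$ therefore has level

$$c=(\lambda U/k)(1+O(k^{-2})). \tag{A.5}$$

By monotonicity, the other recorders have level $O(\lambda/k^2)$.

**(ii) Areas at step $s$.** Take a training set which omits a point other than a zero. For $q\in[q_-,1)$ write $M(z/n,q)=Z(q)+V(z,q)$. By Lemma A.3, $0\le V(z,q)\le\Lambda(1+z)$.

Let $l(q)$ be the scaled length of the section at a level $c\le2\lambda/k$. Since $c\Lambda\to0$, (A.4) implies $l(q)=O(\lambda)$. We have $C\le c$ at the end of the section and $C>c$ beyond it, and $M$ is right-continuous. Hence

$$l(q)=c\,\frac{1+Z(q)+V(l(q),q)}{G_s(q)}(1+\text{negligible})=ck(1-\gamma q)(1+O(k^{-1/3})). \tag{A.6}$$

The scaled area is thus

$$c(\kappa+\psi)(1+\text{negligible})+O(1/n), \tag{A.7}$$

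where

$$\kappa=\int_{q_-}^1\frac{1+Z(q)}{G_s(q)}\,dq,\qquad\psi=\int_{q_-}^1\frac{V(l(q),q)}{G_s(q)}\,dq.$$

Here $0\le\psi=O(\Lambda\lambda)$ and $\kappa=k(1-\gamma/2)(1+O(k^{-1/3}))$. The random number $\kappa$ is the same for all these levels and training sets.

**(iii) Ordinary points at step $s$.** For $z\ge y$ and $q\in[q_-,1)$, (A.4) gives

$$\frac1{C(z/n,q)}=\frac{k(1-\gamma q)}z(1+O(k^{-1/3}))+O(\Lambda).$$

Taking the supremum over $z\ge y$ gives the level of the null point. By (A.7), its new scaled value is

$$y^+=\frac{y\kappa}{k(1-\gamma q_0)}(1+O(k^{-1/3}))=y+o(1). \tag{A.8}$$

Every other point ordinary through step $s$ has level at least $(1+\eta-o(1))y/k$, and so has new scaled value at least $(1+\eta-o(1))y$.

**(iv) New values of the recorders.** Put $A=\lambda\kappa/k$, and give each recorder the label $w=AU$. If $U\ge1/k$, then (A.5) and (A.7) show that its new scaled value is

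$$w\,(1+\psi/\kappa+O(k^{-2})). \tag{A.9}$$

The other recorders have new scaled value $O(\lambda/k)$. For $U\ge1/k$, (A.6) and (A.8) show that the recorder's L-region has

$$l(q)=y\cdot\frac w{y^+}\cdot\frac{1-\gamma q}{1-\gamma q_0}\,(1+O(k^{-1/3})).$$

If $w\le y^+$, then $l(q)<(1+\eta)y$, so only the null point can contribute to $V(l(q),q)$. It does so only when $q_0\le q\le q_0+O(k^{-1/3}/\gamma)$. Thus $\psi=O(k^{-1/12})$.

If $w\ge(1+2\gamma)y^+$, then $l(q)\ge y$ for all $q\in[q_-,1)$. The null point contributes throughout $[q_0,1)$, and $G_s\le1$, so $\psi\ge1-q_0\ge\eta$.

Let $R(z)$ count the recorders with new scaled value at most $z$, and set $\rho(z)=AR(z)/(Jz)$. We claim that

$$\rho(z)\le1+O(k^{-2})\quad\text{for }z\ge k^{-1/2}, \tag{A.10}$$
$$\rho(y^+)\ge1-O(k^{-13/12}), \tag{A.11}$$
$$\rho(z)\le1-\eta/(2k)\quad\text{for }z\ge(1+3\gamma)y^+. \tag{A.12}$$

The number of labels at most $w$ is $J\min(w/A,1)+O(k^4\log n)$, and $A\to\infty$. The three claims now follow from (A.9).

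- For (A.10), every counted recorder has $w\le z(1+O(k^{-2}))$.
- For (A.11), every recorder with $w\le y^+(1-C_0k^{-13/12})$ is counted, if $C_0$ is a large enough constant.
- For (A.12), a counted recorder has either $w<(1+2\gamma)y^+\le z(1-\gamma/2)$ or $w\le z(1-\eta/\kappa+O(k^{-2}))$.

**(v) Step $s+1$.** The new covariates of the recorders are IID and independent of their current values. Sort the recorders by value and apply the DKW inequality to every initial segment. With Lemma A.3, this gives

$$M(z/n,q)=R(z)H_{s+1,\gamma'}(q)+O(k^4\log n)+O(\Lambda(1+z)).$$

Define $S(z,q)=AG_{s+1}(1)(1-\gamma')/\{JC(z/n,q)\}$. By (A.4), for $z\ge k^{-1/2}$ and $q\in[q_-,1)$,

$$S(z,q)=\rho(z)(1-\gamma'q)+O(k^{-2}).$$

Since $k^{-13/12}=o(\gamma')$ and $\gamma'=o(1/k)$, inequalities (A.10)–(A.12) imply

$$\begin{aligned}S(z,q)&\le1-\gamma'q+o(\gamma')&&\text{for }z\ge k^{-1/2},\\ S(y^+,q)&=1-\gamma'q+o(\gamma'),\\ S(z,q)&\le1-2\gamma'&&\text{for }z\ge(1+3\gamma)y^+.\end{aligned}$$

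In scaled coordinates, L-regions have the form $\{(z,q):\sup_{z'\ge z}S(z',q)\ge\sigma\}$. For the null point, $\sigma=1-\gamma'q_1+o(\gamma')$. Its region therefore contains $[0,y^+]\times[q_-,q_1-o(1)]$. Apart from the strips $z<k^{-1/2}$ and $q<q_-$ and the line $q=1$, the region is contained in $[0,(1+3\gamma)y^+]\times[0,q_1+o(1)]$. Its scaled area is $yq_1+o(1)$.

By (iii), every other ordinary point has scaled value above $(1+3\gamma)y^+$, and so has $\sigma\le1-2\gamma'$. Its region contains $[0,y^+]\times[q_-,1)$, whose scaled area is $y-o(1)$. □

### A.5 | Completion of the proof of Theorem 4.1

Follow the point with the smallest non-zero p-value. The non-zero scaled p-values converge on compact sets to a Poisson process of rate $F'(0)=1+\theta$, in which nulls have rate $1-(K+1)\delta$. So the chosen point is null with limiting probability $1-O(K\delta)$, and its scaled p-value $y_0$ converges in law to $E/(1+\theta)$. Given that it is null, its covariates are independent uniform variables, independent of $y_0$.

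Choose $\eta$ so small that, for large $n$, the probability that the point is null but one of the following fails is at most $\varepsilon/2$:

- $y_0\in[\eta,1/\eta]$;
- the next scaled p-value is at least $(1+\eta)y_0$;
- all its covariates lie in $[\eta,1-\eta]$.

Since $(1+\eta)(1-\eta)<1$, the conclusion of Lemma A.4 restores its separation hypothesis. We may therefore apply the lemma at $s=1,3,\dots$, with $\mathcal Y=[\eta^{K+1}/2,2/\eta]$. The final scaled value is

$$y_0\,Q^2Q^4\cdots Q^{2\lfloor K/2\rfloor}+o(1),$$

where superscripts index the covariates of the chosen point. The limiting law of this product is continuous, and $E/(1+\theta)\le E$. Taking $\delta$ small proves (5) for leave-one-out.

**Block-out.** Each training set now holds an expected fraction $1-1/d+O(1/n)$ of every type, and the concentration estimates hold within each block. Multiply $G_s$ by $1-1/d$ in (A.4), in the estimate of $Z$, and in parts (ii) and (v). Multiply $J$ by the same factor in part (i). Lemmas A.2 and A.3 and parts (i)–(iv) then apply as written, with the following changes.

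Each block $j$ has its own $\kappa_j$, $A_j$ and recorder count $R_j$. Put $\rho_j(z)=dA_jR_j(z)/(Jz)$. The $\kappa_j$ agree up to relative error $O(k^{-1/3})$, so (A.8) holds with any of them. Thus (A.10) and (A.11) hold for every $\rho_j$, and (A.12) holds for every block other than that of the null point.

In part (v), for a point in block $j$, a constant rescaling of $S$ replaces $\rho$ by a weighted average of the $\rho_{j'}$ with $j'\ne j$. The weights are proportional to $1/A_{j'}$ and tend to $1/(d-1)$. This average satisfies (A.10) and (A.11). If $d\ge3$, it always includes a block not containing the null point, so it also satisfies (A.12) with $\eta/d$ in place of $\eta$. This is all that part (v) needs.

If $d=2$, we assume and conclude separation only for points in the null point's block. Those points use only the recorders of the other block, whose values depend only on the null point's block. So (A.10)–(A.12) hold for these recorders, and the induction goes through. □
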